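# A dimension-free regularity bound for quasimonotone operators, with linear convergence of a normalized two-step inertial Tseng method on strongly convex sets for almost every solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in $\mathbb R^d$ whose operator $F$ is quasimonotone and need not be Lipschitz or Hölder continuous. To each point we attach an anisotropic condition number of the direction field $F/\|F\|$. If $F$ is Borel and nonzero almost everywhere, the points of a bounded set $\Omega$ at which this number exceeds $t$ have measure at most $K\operatorname{Per}(\Omega)/t$. The constant $K$ depends neither on $F$ nor on the dimension.

We apply this to the two-step inertial Tseng method, run on $F/\|F\|$. Suppose that $F$ is continuous and has no zero on the feasible set, and that this set is strongly convex or $F$ is strongly pseudomonotone on it. Then the method with Armijo steps converges R-linearly, unless the solution lies in a null set determined by $F$ alone. For operators without zeros, strongly convex sets, and a random solution whose density has bounded variation, a constant step gives a high-probability iteration bound that is logarithmic in the accuracy and independent of $F$.

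*Mathematics Subject Classification (2020):* 47H05, 49J40, 65K15, 90C33.

*Key words:* Quasimonotone variational inequalities, Tseng's method, two-step inertia, non-Lipschitz operators, linear convergence, maximal inequality.

## 1. Introduction.

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $F:\mathbb R^d\to\mathbb R^d$. The variational inequality problem (VIP) asks for $p\in C$ with
$$\langle Fp,y-p\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

Korpelevich's extragradient method [9] solves monotone Lipschitz problems with two projections per iteration, and Tseng's method [23] needs only one. Liu and Yang [11] extended the latter to quasimonotone operators. Inertial terms, which go back to Polyak [16] and to Alvarez and Attouch [2], are added to such methods to make them faster.

Mewomo, Nwokoye and Okeke [12] combined these ideas in the iteration
$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_nFw_n),\\ x_{n+1}=y_n-\lambda_n(Fy_n-Fw_n),\end{cases}\tag{2}$$
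where $\lambda_n$ comes from an Armijo search. Their weak convergence theorem, set in Hilbert space, treats uniformly continuous quasimonotone operators with no zero on $C$. Their linear rate [12, Theorem 5.1] gives up all three features of that setting: it needs Lipschitz continuity, strong pseudomonotonicity and $\beta=0$. The later variant in [15] also gives weak convergence without a rate.

Known complexity bounds for projection methods without Lipschitz continuity are polynomial in the inverse accuracy and depend on the modulus of continuity; see Dang and Lan [6]. For instance, Chen, Kelley and Wang [5] obtain $O(\epsilon^{2(\nu-1)}\log(1/\epsilon))$ evaluations for $\nu$-Hölder, star strongly monotone operators. Ellipsoid methods depend logarithmically on the accuracy [3], but maintain a $d\times d$ matrix. In minimization, Davis and Jiang [7] obtain a nearly linear local rate for nonsmooth functions with a smooth substructure.

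It is therefore natural to ask whether (2) is *typically* slow on non-Lipschitz problems. Monotone operators are differentiable almost everywhere by Mignot's theorem [14] (see also [1]), which suggests that it is not. For generalized monotone operators there are results on single-valuedness in the sense of Baire category [4, 8], but ordinary differentiability fails. Quasimonotonicity puts no restriction on $\|Fx\|$. Even the direction field
$$Gx:=Fx/\|Fx\|\qquad(Gx:=0\text{ if }Fx=0)$$
may fail, at every point, to be Hölder continuous with any exponent above $1/2$ (Example 7.2).

We show that at most points this roughness is confined to the direction of $F$ itself. When $Fp\neq0$, let $L_F(p)\in[0,\infty]$ be the least $L$ such that
$$\|Gy-Gp\|^2\le L^2\|y-p\|^2+L\,|\langle Gp,y-p\rangle|\qquad\text{whenever }Fy\ne0.\tag{3}$$
This is enough for a linear rate, because the error of the normalized iteration in the direction $Gp$ is of second order. Our contributions are the following.

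(i) There is an absolute constant $K$ such that, in every dimension and for every Borel quasimonotone $F$ that is nonzero almost everywhere,
$$\int_{\{L_F>t\}}f\,dx\le\frac Kt\,V(f),\qquad t>0.\tag{4}$$
Here $f\ge0$ is any integrable function and $V(f)$ is its total variation (Theorem 5.4). For a Gaussian point with covariance $\sigma^2I$, this gives $\mathbb P(L_F>t)\le K\sqrt d/(\sigma t)$, which is sharp in $d$, $\sigma$ and $t$ (Example 7.1).

(ii) Let $F$ be continuous and quasimonotone, with no zero on $C$. Let $C$ be strongly convex, or let $F$ be strongly pseudomonotone on $C$. Then (2), applied to $G$ with the Armijo rule and the full parameter range of [12], converges R-linearly whenever the solution avoids a null set that depends only on $F$ (Theorem 6.1).

(iii) For quasimonotone operators without zeros and strongly convex sets, a constant step gives global, high-probability iteration bounds that are logarithmic in the accuracy and independent of $F$ (Theorem 6.3). We treat a random solution, for which $F$ need only be Borel, and a sufficiently spread random translate of the feasible set, for continuous $F$.

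These results are finite-dimensional and exclude some solutions, so they do not contain [12, Theorem 5.1].

Several ideas come from elsewhere. The anisotropic scaling in (3) is that of intrinsic Lipschitz graphs in Heisenberg groups [25], although we use no result of that theory. For boundaries of convex bodies, a model for (4) is the rolling ball estimate of Schütt and Werner [20]. Our proof counts lines and planes as in Crofton's formulas [19], and it removes the dimension by averaging over subspaces, as Stein [22] did for maximal functions. Linear rates on strongly convex sets go back to Levitin and Polyak [10], and the random models are in the spirit of [21].

## 2. Preliminaries.

We write $|A|$ for Lebesgue outer measure and $B(x,s)$ for a closed ball. Recall that $V(f)=\int\|\nabla f\|$ for smooth $f$, and that $V(\mathbf 1_\Omega)=\operatorname{Per}(\Omega)$.

**Definition 2.1.**

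(i) $F$ is *quasimonotone* if no pair $x,y\in\mathbb R^d$ satisfies both $\langle Fx,y-x\rangle>0$ and $\langle Fy,x-y\rangle>0$.

(ii) $F$ is *strongly pseudomonotone on $C$* if, for some $\alpha_0>0$ and all $x,y\in C$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge\alpha_0\|y-x\|^2$.

(iii) A compact convex set $C$ is *$r$-strongly convex* if, for every unit vector $g$, the minimizer $\pi(g)$ of $\langle g,\cdot\rangle$ on $C$ satisfies
$$\|y-\pi(g)\|^2\le2r\langle g,y-\pi(g)\rangle,\qquad\forall y\in C.\tag{5}$$

(iv) $\{x_n\}$ converges *R-linearly* to $p$ if $\|x_n-p\|=O(q^n)$ for some $q\in(0,1)$.

Nonempty intersections of balls of radius $r$ satisfy (5); see [24]. Adding two instances of (5) gives
$$\|\pi(g')-\pi(g)\|\le r\|g'-g\|,\qquad0\le\langle g,\pi(g')-\pi(g)\rangle\le r\|g'-g\|^2.\tag{6}$$

If $F$ is quasimonotone, so is $u\mapsto\Xi^TF(p+\Xi u)$ for every matrix $\Xi$ with $d$ rows. Dilations act by $L_{F(\cdot/t)}(tp)=L_F(p)/t$. If $F$ is Borel, so is $L_F$, since $L_F(p)\le t$ is a closed condition on $(p,Gp)$.

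When $Fp\ne0$, put
$$[h]_p:=\big(\|h\|^2+|\langle Gp,h\rangle|\big)^{1/2},\qquad Q(p,\rho):=\{x:[x-p]_p\le\rho\}.$$
Thus $L_F(p)\le1$ means that $\|Gy-Gp\|\le[y-p]_p$ whenever $Fy\neq0$. The gauge $[\cdot]_p$ is subadditive, and
$$[h]_p^2\le[h]_{p'}^2+\|Gp-Gp'\|\,\|h\|\le\big([h]_{p'}+\tfrac12\|Gp-Gp'\|\big)^2.\tag{7}$$
Up to constants depending on $d$, the volume of $Q(p,\rho)$ is at most $\rho^{d+1}$, and it is at least $\rho^{d+1}$ when $\rho\le1$.

**Lemma 2.2.** *Let $y(\lambda)=P_C(w-\lambda v)$ for $\lambda>0$. Then*
$$\lambda\langle v,y(\lambda)-z\rangle\le\langle w-y(\lambda),y(\lambda)-z\rangle,\qquad\forall z\in C.\tag{8}$$
*Moreover, $\|w-y(\lambda)\|$ is nondecreasing and $\|w-y(\lambda)\|/\lambda$ is nonincreasing in $\lambda$.*

*Proof.* These facts are standard. Inequality (8) characterizes the projection. Put $a=\|w-y(\lambda)\|$ and $b=\|w-y(\lambda')\|$. Two instances of (8) and the Cauchy–Schwarz inequality give $(a/\lambda-b/\lambda')(b-a)\ge0$, which implies both monotonicity statements. □

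**Lemma 2.3.** ([13]) *There is an absolute constant $K_0$ with the following property. If a Radon measure $m$ on $\mathbb R^3$ satisfies $m(B(x,s))\le Ms^2$ for all $x$ and $s$, then $\int|f|\,dm\le K_0M\int\|\nabla f\|\,dx$ for all $f\in C_c^\infty(\mathbb R^3)$.*

**Lemma 2.4.** *Let $A\subset\{F\ne0\}$ and $M\ge1$. Let $\rho:A\to(0,2]$ satisfy*
$$\|Gp'-Gp\|\le\max\{\rho(p),[p'-p]_p\},\qquad\forall p,p'\in A.$$
*Then there are at most countably many $p_i\in A$ such that the sets $Q(p_i,M\rho(p_i))$ are disjoint and $|A|\le K(d,M)\sum_i\rho(p_i)^{d+1}$.*

*Proof.* As in Vitali's lemma, select maximal disjoint families in successive dyadic classes of radii, largest first. For each $p'\in A$, the set $Q(p',M\rho(p'))$ then meets a selected $Q(p,M\rho(p))$ with $\rho(p')\le2\rho(p)$. By (7),
$$[p'-p]_p\le3M\rho(p)+\tfrac12\max\{\rho(p),[p'-p]_p\}.$$
Hence $p'\in Q(p,6M\rho(p))$, and these enlarged sets cover $A$. □

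**Lemma 2.5.** *Let $b_n\ge0$ and $A>1$. Suppose that $\sum_{n\ge N}b_n\le A(b_N+b_{N+1}+b_{N+2})$ for all $N\ge N_0$. Then, for $n\ge N_0$,*
$$b_n\le A(1-1/A)^{\lfloor(n-N_0)/3\rfloor}(b_{N_0}+b_{N_0+1}+b_{N_0+2}).$$

*Proof.* The tails $T_N=\sum_{n\ge N}b_n$ satisfy $T_{N+3}\le(1-1/A)T_N$. □

## 3. Proposed method.

For $\mu\in(0,1)$, put $\kappa=(1-\mu)/(1+\mu)$ and
$$\begin{aligned}A_0&=\kappa(1+\beta-\theta),\\ A_1&=(1+\theta)(\theta-\beta)-\kappa(\theta^2-\theta+\beta\theta),\\ A_2&=-\beta(\theta-\beta)-\kappa(\beta^2+\beta+\beta\theta).\end{aligned}$$
The following condition is in force throughout.

**Assumption 3.1.** $\beta\le0\le\theta$ and $A_0>\max\{2\theta,\,A_1,\,A_1+A_2\}$.

**Algorithm 3.2.**

**Initialization:** Choose $x_{-1},x_0,x_1\in\mathbb R^d$ and one of the rules below. Set $n=1$.

**Step 1:** Compute
$$w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\qquad y_n=P_C(w_n-\lambda_nGw_n).$$

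- *Rule (A).* Given $\gamma>0$ and $l\in(0,1)$, $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\lambda_n\|Gw_n-Gy_n\|\le\mu\|w_n-y_n\|.\tag{9}$$
- *Rule (B).* $\lambda_n=\lambda>0$ is constant.

**Step 2:** Compute $x_{n+1}=y_n-\lambda_n(Gy_n-Gw_n)$, increase $n$ by one and return to Step 1.

**Remark 3.3.** Assumption 3.1 is a rewriting of [12, Assumption 3.2]. With Rule (A), Algorithm 3.2 is the method of [12] applied to $G$, with the stopping test omitted. The operators $F$ and $G$ define the same VIP.

## 4. Convergence analysis.

We first collect the estimates that do not depend on (4).

**Lemma 4.1.** *If $F$ is continuous and has no zero on $C$, the search in Rule (A) terminates.*

*Proof.* Write $w=w_n$ and $y(\lambda)=P_C(w-\lambda Gw)$. If $w\notin C$, the left side of (9) is at most $2\lambda$, while the right side is at least $\mu\operatorname{dist}(w,C)$. If $y(\gamma)=w$, the first trial is accepted. In the remaining case $w\in C$, so $\|Gw-Gy(\lambda)\|\to0$ as $\lambda\to0$, while $\|w-y(\lambda)\|/\lambda\ge\|w-y(\gamma)\|/\gamma>0$. □

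The next lemma is the Lyapunov computation of [12, Lemma 4.2], with an error term retained.

**Lemma 4.2.** *Let $p\in C$, and put $b_n=\lambda_n(Gy_n-Gw_n)$, $h_n=\langle Gy_n,y_n-p\rangle$ and*
$$\varepsilon_n=\mu^{-1}\|b_n\|^2-\mu\|w_n-y_n\|^2-2\lambda_nh_n.$$
*Then*
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\|w_n-y_n\|^2+\|b_n\|^2-2\lambda_nh_n.\tag{10}$$
*There are $c_1,K_1>0$, depending only on $\theta,\beta,\mu$, such that for $1\le N\le N'$,*
$$c_1\Big(\|x_{N'+1}-p\|^2+\sum_{n=N}^{N'}\|x_{n+1}-x_n\|^2\Big)\le K_1\sum_{j=N-2}^N\|x_j-p\|^2+\sum_{n=N}^{N'}\varepsilon_n.\tag{11}$$

*Proof.* Take $p=0$. Expanding $x_{n+1}=y_n-b_n$ gives
$$\|x_{n+1}\|^2=\|w_n\|^2-\|w_n-y_n\|^2+\|b_n\|^2-2\langle w_n-y_n+b_n,y_n\rangle,$$
and (8) with $z=0$ yields (10). Since $\|x_{n+1}-w_n\|^2\le(1+\mu)\|w_n-y_n\|^2+(1+\mu^{-1})\|b_n\|^2$, we obtain
$$\|x_{n+1}\|^2\le\|w_n\|^2-\kappa\|x_{n+1}-w_n\|^2+\varepsilon_n.$$

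Put $a_n=\|x_n\|^2$ and $s_n=\|x_n-x_{n-1}\|^2$. We expand $\|w_n\|^2$ and drop the term $\beta(1+\theta)\|x_n-x_{n-2}\|^2\le0$. In $\|x_{n+1}-w_n\|^2$ we bound the cross terms by Young's inequality. This gives
$$\begin{aligned}\|w_n\|^2&\le(1+\theta)a_n-(\theta-\beta)a_{n-1}-\beta a_{n-2}+(\theta-\beta)\big((1+\theta)s_n-\beta s_{n-1}\big),\\ \|x_{n+1}-w_n\|^2&\ge(1+\beta-\theta)s_{n+1}+(\theta^2-\theta+\beta\theta)s_n+(\beta^2+\beta+\beta\theta)s_{n-1}.\end{aligned}$$
Hence $\Gamma_n=a_n-\theta a_{n-1}-\beta a_{n-2}+A_0s_n+(A_0-A_1)s_{n-1}$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-(A_0-A_1-A_2)s_{n-1}+\varepsilon_n.$$
Also $\Gamma_n\ge(1-2\theta)a_n+(A_0-2\theta)s_n+(A_0-A_1)s_{n-1}$, and all three coefficients are positive. Summation gives (11). □

The growth condition that we need at a solution $p$ is
$$\langle Gy,y-p\rangle\ge\alpha\|y-p\|^2.\tag{12}$$

**Lemma 4.3.** *Let $F$ be quasimonotone, with no zero on the $r$-strongly convex set $C$, and let $p$ solve (1). Suppose that the inequality in (3) holds for all $y\in\mathbb R^d$, with some $L\ge1/r$. Then (12) holds on $C$ with $\alpha=1/(32Lr^2)$.*

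*Proof.* Take $p=0$. Let $y\in C\setminus\{0\}$ and $\tau=\langle Gp,y\rangle$. By (5), $\|y\|^2\le2r\tau$, so $0<\tau\le2r$. Put $z=\tau Gy/(16Lr)$. Then $L\|z\|=\tau/(16r)\le1/8$, and
$$\|Gz-Gp\|^2\|y\|^2\le\frac98\cdot\frac{\tau}{16r}\cdot2r\tau=\Big(\frac{3\tau}8\Big)^2.$$
Therefore $\langle Gz,y-z\rangle\ge\tau-3\tau/8-\tau/16>0$. Quasimonotonicity now gives
$$\langle Gy,y\rangle\ge\langle Gy,z\rangle=\frac{\tau}{16Lr}\ge\alpha\|y\|^2.\qquad\square$$

## 5. A dimension-free regularity bound.

We prove (4) in $\mathbb R^3$ first. The idea is that a change of direction forces many lines or planes to have a "centre" nearby, while quasimonotonicity allows each line or plane essentially one centre.

A *flat* is a line or a plane in $\mathbb R^3$. We call a flat $\Pi$ *$c$-centred in a set $A$* if, for every nonzero $e$ parallel to $\Pi$, there is $y\in\Pi\cap A$ such that
$$\langle Fy,h\rangle>0\quad\text{for all }h\text{ parallel to }\Pi\text{ with }\|h-e\|\le c\|e\|.$$
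Let $\mathcal F_R$ consist of the lines and planes
$$\{(s,\,a_1s+b_1,\,a_2s+b_2):s\in\mathbb R\},\qquad\{x:x_3=a_1x_1+a_2x_2+b\},$$
with all coefficients in $[-R,R]$. Let $\nu_0$ be Lebesgue measure in these coefficients, summed over the two types.

Let $\nu$ be the sum of the motion-invariant measures on lines and on planes [19]. It has a positive continuous density with respect to $\nu_0$. The flats that meet a ball of radius $s\ge1$ have $\nu$-measure $O(s^2)$.

**Lemma 5.1.** *There is an absolute constant $R\ge1$ with the following property. Let $F$ be Borel, quasimonotone and nonzero almost everywhere on $\mathbb R^3$. Suppose that $\|Gy-Gy'\|\ge1/3$ for two points of $B(0,2)$ at which $F\neq0$. Then $\mathcal F_R$ contains a set of $\nu_0$-measure at least $1/R$ whose members are $1/R$-centred in $B(0,R)$.*

*Proof.* Suppose that $F_n$ is a counterexample for $R=n$, with direction field $G_n$.

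*Step 1: passage to a limit.* Along a subsequence, the sets $\{(y,G_ny):F_ny\ne0\}$ converge in the Painlevé–Kuratowski sense [18, Theorem 4.18]. The limit is the closed graph of a set-valued map $T$, whose values are nonempty sets of unit vectors. The map $T$ is quasimonotone, since a violating pair would give one for $F_n$ when $n$ is large.

For $h\in\mathbb Q^3$, consider the points $y$ at which $\langle\cdot,h\rangle$ takes both signs on $T(y)$. They form a $\sigma$-compact set. By quasimonotonicity, this set meets each line parallel to $h$ at most once, so it is null. Any two distinct unit vectors are separated in this way by some rational $h$. Thus $T(y)=\{g(y)\}$ is a singleton on a set $U$ of full measure, and $g$ is continuous on $U$.

The function $g$ is not constant. Indeed, suppose $g\equiv g_0$. By the hypothesis of the lemma, some $T(y)$ contains a vector $v\ne g_0$. A point $z\in U$ close to $y+v-g_0$ then satisfies $\langle v,z-y\rangle>0>\langle g_0,z-y\rangle$, which is impossible.

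*Step 2: one centred flat.* We claim that there are a flat $\Pi$ and finitely many $z_j\in\Pi\cap U$ with
$$\max_j\langle g(z_j),e\rangle>0\quad\text{for every nonzero }e\text{ parallel to }\Pi.\tag{13}$$
A line has this property unless
$$\langle g(y),z-y\rangle\,\langle g(z),z-y\rangle\ge0,\qquad\forall y,z\in U.\tag{14}$$
So assume (14). The triples $(y_1,y_2,h)\in U\times U\times\mathbb R^3$ with
$$\langle g(y_1),h\rangle>0>\langle g(y_2),h\rangle$$
have positive measure. For fixed $s,t$, put $z=y_1+s(y_2-y_1)+th$. The linear map $(y_1,y_2,h)\mapsto(z,h)$ is onto. By Fubini's theorem, we can therefore choose such a triple so that $y_2-y_1$ and $h$ are independent and almost every point $z$ of the plane
$$\Pi=y_1+\operatorname{span}\{y_2-y_1,h\}$$
satisfies $z\in U$ and $\langle g(z),h\rangle\ne0$.

Let $k$ be parallel to $\Pi$ and close to $h$. Choose points $z^m\in\Pi$ of this kind with $z^m/m\to k$. For large $m$, (14) gives
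$$\langle g(z^m),z^m-y_1\rangle\ge0\ge\langle g(z^m),z^m-y_2\rangle.$$
Normalize the component of $g(z^m)$ parallel to $\Pi$. Every cluster point $v$ of these unit vectors satisfies $\langle v,k\rangle=0$ and $\langle v,y_2-y_1\rangle\ge0$. These conditions determine $v=v(k)$ uniquely.

Replacing $k$ by $-k$ reverses the inequalities and gives the limit $-v(k)$. For two independent choices $k,k'$, the vectors $\pm v(k),\pm v(k')$ positively span the directions of $\Pi$. So do any four vectors close enough to them, which proves (13).

*Step 3: nearby flats.* Choose $c>0$ such that the maximum in (13) exceeds $3c$ for unit $e$. Since $T(z_j)$ is a singleton, there are small open balls $B_j$ about $z_j$ on which $\|G_ny-g(z_j)\|<c$ whenever $n$ is large and $F_ny\ne0$.

Every flat $\Pi'$ in some neighbourhood of $\Pi$ meets each $B_j$ and satisfies $\max_j\langle g(z_j),e\rangle>2c$ for unit $e$ parallel to $\Pi'$. For almost every such flat, $F_n$ is nonzero almost everywhere on it. That flat is then $c$-centred in $\bigcup_jB_j$ for $F_n$. The neighbourhood, the balls and $c$ do not depend on $n$, so this contradicts the choice of $F_n$ for large $n$. □

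**Lemma 5.2.** *Let $F$ be Borel, quasimonotone and nonzero almost everywhere on $\mathbb R^3$. Then, with an absolute constant $K_2$,*
$$|\{L_F>1\}\cap B(x_0,s)|\le K_2s^2,\qquad\forall x_0\in\mathbb R^3,\ s>0.$$

*Proof.* We may assume $s\ge1$. Let $A$ be the set on the left. For $p\in A$, define
$$\rho(p)=\sup\{\|Gy-Gp\|:Fy\ne0,\ \|Gy-Gp\|>[y-p]_p\}\in(0,2].$$
This function satisfies the hypothesis of Lemma 2.4.

Fix $p\in A$ and write $\rho=\rho(p)$. Use orthonormal coordinates in which $p=0$ and $Gp=e_3$. There is $y$ with $[y]_p\le\rho$ such that the unit vector $v=Gy$ satisfies $\|v-e_3\|\ge\rho/2$.

Let $D=\operatorname{diag}(\rho,\rho,\rho^2)$ and $\widetilde Fx=DF(Dx)$. Then $\|D^{-1}y\|\le2$. The values of $\widetilde F$ at $0$ and $D^{-1}y$ are positive multiples of $e_3$ and $(v_1,v_2,\rho v_3)$. Either $v_3\le0$, or $v_1^2+v_2^2\ge1-v_3\ge\rho^2/8$. In both cases the corresponding unit vectors are at least $1/3$ apart.

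Apply Lemma 5.1 to $\widetilde F$, and let $\mathcal F(p)$ be the image under $D$ of the resulting family of flats. On coefficients, $D$ acts by
$$(a_1,b_1,a_2,b_2)\mapsto(a_1,\rho b_1,\rho a_2,\rho^2b_2),\qquad(a_1,a_2,b)\mapsto(\rho a_1,\rho a_2,\rho^2b).$$
Both Jacobians equal $\rho^4$, and the images lie in $\mathcal F_{4R}$. Hence $\nu(\mathcal F(p))\ge c_2\rho^4$ with an absolute $c_2>0$. Moreover,
$$|\langle Gp,x-p\rangle|\le2R\rho\|x-p\|+R\rho^2\qquad\text{for }x\in\Pi\in\mathcal F(p).\tag{15}$$
If $h$ is parallel to a member of $\mathcal F_R$, then $\rho\|h\|/(3R)\le\|Dh\|\le2\rho\|h\|$. So every member of $\mathcal F(p)$ is $c$-centred for $F$ in $Q(p,3R\rho)$, where $c=1/(6R^2)$.

Now suppose that $\Pi\in\mathcal F(p)\cap\mathcal F(p')$, with $\rho'=\rho(p')\le\rho$. Choose $x\in\Pi\cap Q(p,3R\rho)$ and $x'\in\Pi\cap Q(p',3R\rho')$, and put $e=x'-x$.

We claim that $c\|e\|<12R\rho$. Otherwise, apply the two centring properties to $e$ and $-e$. They give points $z$ and $z'$ in the two sets, and $\|(z'-z)-e\|\le12R\rho\le c\|e\|$. Then $\langle Fz,z'-z\rangle>0$ and $\langle Fz',z-z'\rangle>0$, which is impossible.

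By the claim and (15), $x'\in Q(p,M\rho)$ for an absolute $M\ge3R$. In particular, $Q(p,M\rho)$ meets $Q(p',M\rho')$.

Take the points $p_i$ of Lemma 2.4 for this $M$. The families $\mathcal F(p_i)$ are then disjoint, and all their members meet $B(x_0,s+6R)$. Therefore $\sum_i\rho(p_i)^4=O(s^2)$, and the lemma follows. □

We pass to higher dimensions through random sections. Write
$$F_{p,\Xi}(u)=\Xi^TF(p+\Xi u),\qquad u\in\mathbb R^3,$$
where $\Xi$ is a $d\times3$ matrix with independent standard Gaussian entries. The set of pairs $(p,\Xi)$ with $L_{F_{p,\Xi}}(0)>1$ is a projection of a Borel set. It and its sections are therefore Lebesgue measurable.

**Lemma 5.3.** *Let $d\ge3$, and let $F$ be Borel, quasimonotone and nonzero almost everywhere. If $L_F(p)>10^6$, then $\mathbb P\big(L_{F_{p,\Xi}}(0)>1\big)\ge c_3$, where $c_3>0$ is absolute.*

*Proof.* Take $p=0$ and $g=Gp$. Let $y$ violate (3) for $L=10^6$, and put $v=Gy$ and $\rho=\|v-g\|\in(0,2]$. Then $\|y\|\le10^{-6}\rho$ and $|\langle g,y\rangle|\le10^{-6}\rho^2$. Thus
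$$|\langle v',y\rangle|\le2\cdot10^{-6}\rho^2\qquad\text{whenever }\|v'-g\|\le\rho.\tag{16}$$
Choose orthonormal vectors $m,e$ with
$$g=\sqrt{1-\rho^2/4}\;m-\tfrac\rho2e,\qquad v=\sqrt{1-\rho^2/4}\;m+\tfrac\rho2e.$$

Write $\Xi=(E\ \ \xi)$, where $\xi$ is the last column. With an absolute positive probability, both singular values of the $2\times2$ standard Gaussian matrix $E^T(m\ \ e)$ lie in $[1,2]$. Almost surely, $F(Eu)\ne0$ for almost every $u\in\mathbb R^2$. Fix $E$ with these two properties, and let $\eta=10^{-4}$.

There is $u_0$ with $\langle m,Eu_0\rangle=0$, $\langle e,Eu_0\rangle=\eta\rho$ and $\|u_0\|\le\eta\rho$. Perturbing it slightly, we find $u$ such that $z=Eu$ satisfies $Fz\ne0$ and
$$\|u\|<2\eta\rho,\qquad\langle v,z\rangle>\eta\rho^2/3,\qquad-\eta\rho^2<\langle g,z\rangle<-\eta\rho^2/3.\tag{17}$$
Put $w=Gz$. By (16) and (17), $\langle v,z-y\rangle>0$. Hence
$$\langle w,z-y\rangle\ge0.\tag{18}$$
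The vectors $w$, $a=E^Tg$ and $b=E^Tw$ do not depend on $\xi$, and $1\le\|a\|\le2$.

Let $\mathcal E$ be the set of $\xi$ with $L_{F_{p,\Xi}}(0)\le1$, $|\langle g,\xi\rangle|\le1$ and $\langle w,\xi\rangle\ne0$. Suppose that $\mathbb P(\mathcal E)\ge1/2$.

For $\xi\in\mathcal E$, apply (3) to $F_{p,\Xi}$ at the points $0$ and $(u,0)$. By (17), the directions of $\Xi^Tw$ and $\Xi^Tg$ differ by at most $\sqrt{5\eta}\,\rho$. Also $\|\Xi^Tg\|\le\sqrt5$. With $k=\|\Xi^Tg\|/\|\Xi^Tw\|$ and $\epsilon=\rho/20$, we get
$$\|kb-a\|\le\epsilon,\qquad|k\langle w,\xi\rangle-\langle g,\xi\rangle|\le\epsilon.$$
In particular $b\ne0$. The number $k_0=\|a\|/\|b\|$ does not depend on $\xi$, and $|k/k_0-1|\le\epsilon\le1/10$. It follows that
$$|\langle k_0w-g,\xi\rangle|\le4\epsilon\qquad\text{on }\mathcal E.$$
The standard Gaussian density is less than $2/5$. So $\mathbb P(\mathcal E)\ge1/2$ forces $\|k_0w-g\|\le7\epsilon\le\rho$, and (16) applies to $k_0w$.

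On the other hand, for any $\xi\in\mathcal E$,
$$k\langle w,z\rangle=\langle kb,u\rangle\le\langle g,z\rangle+\epsilon\|u\|\le-\eta\rho^2/5.$$
Since $k_0\ge k/2$, we obtain $k_0\langle w,z-y\rangle\le-10^{-5}\rho^2+2\cdot10^{-6}\rho^2<0$. This contradicts (18).

Thus $\mathbb P(\mathcal E)<1/2$. As $\mathbb P(|\langle g,\xi\rangle|\le1)>2/3$, the conditional probability that $L_{F_{p,\Xi}}(0)>1$ is at least $1/6$. □

**Theorem 5.4.** *There is an absolute constant $K$ with the following property. Let $d\ge1$, and let $F:\mathbb R^d\to\mathbb R^d$ be Borel, quasimonotone and nonzero almost everywhere. Then, for all $t>0$ and all nonnegative $f\in BV(\mathbb R^d)$,*
$$\int_{\{L_F>t\}}f\,dx\le\frac Kt\,V(f).$$
*In particular, $L_F$ is finite almost everywhere.*

*Proof.* By dilation it suffices to take $t=10^6$. Approximating $f$ in $L^1$ with convergence of the total variations, we may assume $f\in C_c^\infty$.

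Let $d\ge3$. Almost every $\Xi$ has rank three and satisfies $\Xi^TF\ne0$ almost everywhere. Fix such a $\Xi$. For almost every $q\perp\operatorname{ran}\Xi$, Lemmas 5.2 and 2.3 give
$$\int_{\{L_{F_{q,\Xi}}>1\}}f(q+\Xi u)\,du\le K_0K_2\int_{\mathbb R^3}\|\Xi^T\nabla f(q+\Xi u)\|\,du.$$
We integrate in $q$. The same Jacobian appears on both sides, so
$$\int_{\{p\,:\,L_{F_{p,\Xi}}(0)>1\}}f(p)\,dp\le K_0K_2\int_{\mathbb R^d}\|\Xi^T\nabla f\|\,dp.$$
Now take expectations. Lemma 5.3 and the bound $\mathbb E\|\Xi^Tv\|\le\sqrt3\|v\|$ give
$$c_3\int_{\{L_F>10^6\}}f\le\sqrt3\,K_0K_2\,V(f).$$

If $d<3$, apply this on $\mathbb R^{d+2}$ to the operator $(x,x')\mapsto(Fx,0)$ and the function $f(x)\varphi(x')$, where $\varphi$ is a probability density. Then let $V(\varphi)\to0$. □

**Remark 5.5.** For monotone operators, the theorem controls the ordinary pointwise Lipschitz constant. Let $\Phi$ be Borel and monotone with $\|\Phi\|\le1$, and put $F(x,s)=(\Phi x,1)$. Testing (3) at points where its last term vanishes gives
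$$\ell(x):=\sup_{y\ne x}\frac{\|\Phi y-\Phi x\|}{\|y-x\|}\le3L_F(x,s).$$
Hence $\int_{\{\ell>t\}}f\le3KV(f)/t$ in every dimension.

The Armijo test compares two points near the solution with each other, so it needs slightly more than (3). In the next two definitions, $\{\rho_k\}$ is any sequence of positive numbers tending to zero. We call a point $p$ with $Fp\ne0$ *regular* if:

- **(R1)** for some $M$, $\|Gx-Gp\|\le M[x-p]_p$ for all $x\in\mathbb R^d$;
- **(R2)** $[x_k-p]_p=O(\rho_k)$ and $[x_k'-x_k]_p=o(\rho_k)$ imply $\|Gx_k'-Gx_k\|=o(\rho_k)$.

We call $p$ *$t$-thick* if $L_F(p)\le t$ and, whenever $[x_k-p]_p=O(\rho_k)$, there are $z_k$ with $L_F(z_k)\le t$ and $[z_k-x_k]_p=o(\rho_k)$.

**Lemma 5.6.**

(a) *If $F$ is Borel and has no zeros, then almost every point of $\{L_F\le t\}$ is $t$-thick, and every $t$-thick point is regular.*

(b) *If $F$ is continuous and quasimonotone, then almost every point of $\{F\ne0\}$ is regular.*

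*Proof.* (a) By dilation, take $t=1$, and let $E=\{L_F\le1\}$. For $\epsilon>0$, let $A_\epsilon$ consist of the $p\in E$ for which $|Q(p,\rho)\setminus E|>\epsilon\rho^{d+1}$ holds for arbitrarily small $\rho$.

Given an open set $O\supset E$, choose such a radius for each $p\in A_\epsilon$ with $Q(p,\rho)\subset O$. Lemma 2.4 gives $|A_\epsilon|\le K(d,1)\epsilon^{-1}|O\setminus E|$, so $A_\epsilon$ is null. Thus $|Q(p,\rho)\setminus E|=o(\rho^{d+1})$ at almost every $p\in E$.

Such a point is $1$-thick. Indeed, for each fixed $\eta>0$, the set $\{z:[z-x_k]_p\le\eta\rho_k\}$ lies in $Q(p,O(\rho_k))$ and has volume comparable to $\rho_k^{d+1}$. It therefore meets $E$ for large $k$.

At a $1$-thick point, (R1) is immediate. For (R2), take the points $z_k$, and let $h$ be $x_k-z_k$ or $x_k'-z_k$. By (7),
$$[h]_{z_k}^2\le[h]_p^2+\|Gz_k-Gp\|\,\|h\|=o(\rho_k^2).$$
Since $L_F(z_k)\le1$, both $Gx_k$ and $Gx_k'$ are within $o(\rho_k)$ of $Gz_k$.

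(b) Let $B$ be a closed ball with centre $b$ on which $F\ne0$. Outside $B$, replace $Fx$ by $x-b$. The new operator is Borel and has no zeros. It is quasimonotone, because $\langle x-b,y-x\rangle\le0$ whenever $\|y-b\|\le\|x-b\|$.

By Theorem 5.4 and (a), almost every point is regular for the new operator. Regularity is a local property, since $\|G\|\le1$. The interiors of countably many such balls cover $\{F\ne0\}$, which proves (b). □

## 6. Linear convergence.

In the proofs of Theorem 6.1 and Lemma 6.2, we translate the solution $p$ to the origin and write
$$g=Gp,\qquad\tau(x)=\langle g,x\rangle,\qquad[x]=[x]_p,\qquad I_N=[x_N]^2+[x_{N-1}]^2+[x_{N-2}]^2.$$
Then $\tau\ge0$ on $C$. Also, $[w_n]^2$ is at most an absolute multiple of $I_n$.

**Theorem 6.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and quasimonotone, and let $N_F$ be the set of points of $\{F\neq0\}$ that are not regular. Then $N_F$ is null, and the following holds.*

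*Let $C$ be any closed convex set on which $F$ has no zero, and suppose that (1) has a solution $p\notin N_F$. Assume that $C$ is strongly convex or that $F$ is strongly pseudomonotone on $C$. Then Algorithm 3.2 with Rule (A) converges R-linearly to $p$ from all starting points.*

*Proof.* The set $N_F$ is null by Lemma 5.6. On each bounded subset of $C$, (12) holds with some $\alpha>0$. For strongly convex $C$, this follows from (R1) and Lemma 4.3. In the other case, it follows from the local boundedness of $F$. Below, $\lesssim$ hides constants that do not depend on the iteration indices.

*Step 1: convergence.* By (9) and (12), $\varepsilon_n\le0$. So (11) shows that $\{x_n\}$ is bounded and
$$\sum_{n\ge N-2}\|x_{n+1}-x_n\|^2\lesssim I_N.\tag{19}$$
Also $(1-\mu)\|w_n-y_n\|\le\|x_{n+1}-w_n\|\to0$.

Let $(\hat\lambda_n,\hat y_n)=(\lambda_n,y_n)$ if $\lambda_n=\gamma$. Otherwise let it be the last rejected trial, so that $\hat\lambda_n=\lambda_n/l$. Lemma 2.2 gives
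$$\|w_n-y_n\|\le\|w_n-\hat y_n\|\le l^{-1}\|w_n-y_n\|.$$
Put $\Delta_n=\|w_n-\hat y_n\|+\|Gw_n-G\hat y_n\|$. Either $\lambda_n=\gamma$, or the trial $(\hat\lambda_n,\hat y_n)$ violates (9). In both cases
$$\|w_n-y_n\|/\lambda_n\lesssim\|w_n-\hat y_n\|/\hat\lambda_n\lesssim\Delta_n.$$
By (8),
$$\langle Gw_n,y-z\rangle\lesssim\Delta_n\|y-z\|,\qquad y\in\{y_n,\hat y_n\},\ z\in C.\tag{20}$$
Taking $y=\hat y_n$ and $z=0$, and using (12), we get $\|\hat y_n\|\lesssim\Delta_n$. Therefore
$$\|w_n\|\lesssim\Delta_n.\tag{21}$$
The field $G$ is uniformly continuous near each compact subset of $C$, so $\Delta_n\to0$. Hence $w_n\to0$ and $x_n\to0$. From now on, all indices are so large that $Fw_n\ne0$.

*Step 2: the error in the direction $g$ is of second order.* By (9) and (10), the norms of $x_{n+1}$, $y_n$ and $\hat y_n$ are $\lesssim\|w_n\|$. By (R1), $\Delta_n\lesssim[w_n]+[\hat y_n]$.

Inequality (20) with $z=0$, together with (R1), now gives $[\hat y_n]^2\lesssim[w_n]^2+[w_n][\hat y_n]$. So $[\hat y_n]\lesssim[w_n]$ and $\Delta_n\lesssim[w_n]$. Thus (20) yields
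$$\tau(y-z)\lesssim[w_n]\,\|y-z\|,\qquad y\in\{y_n,\hat y_n\},\ z\in C.\tag{22}$$
In particular, $[y_n]\lesssim[w_n]$.

The vectors $Gy_n$ and $Gw_n$ have unit length, so their sum is orthogonal to their difference. Consequently,
$$|\tau(x_{n+1}-y_n)|=\lambda_n\Big|\Big\langle g-\frac{Gy_n+Gw_n}2,\,Gy_n-Gw_n\Big\rangle\Big|\lesssim[w_n]\,\|w_n-y_n\|.\tag{23}$$
Combining (22) for $z=0$ with (23), we obtain
$$[x_{n+1}]^2\lesssim[w_n]\,\|w_n\|,\qquad\text{and hence}\qquad I_{n+1}\lesssim I_n.\tag{24}$$

*Step 3: an error bound.* Put
$$\rho_n=\max_{n-3\le j\le n}[w_j],\qquad e_n=\max_{n-5\le j\le n}\|x_{j+1}-x_j\|.$$
The points $\hat y_n$ and $w_j,y_j,x_{j+1}$, for $n-3\le j\le n$, have mutual distances $\lesssim e_n$.

Apply (22) in both directions to each pair among $y_{n-3},\dots,y_n,\hat y_n$. It shows that the values of $\tau$ at these points differ by $\lesssim\rho_ne_n$. By (23), we may add $x_{n-2},x_{n-1},x_n$ to this list, and then also their affine combination $w_n$. Therefore
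$$[w_n-\hat y_n]^2\lesssim e_n^2+\rho_ne_n.\tag{25}$$

We claim that for every $\epsilon>0$ there is $K_\epsilon$ such that
$$\|w_n\|\le K_\epsilon e_n+\epsilon\rho_n\qquad\text{for all large }n.\tag{26}$$
Suppose not. Since $\|w_n\|\le\rho_n$, there is a subsequence along which $\|w_n\|>\epsilon\rho_n$ and $e_n=o(\rho_n)$. Along it, (25) and (R2) give $\Delta_n=o(\rho_n)$. This contradicts (21).

*Step 4: summation.* We have $\rho_n^2\lesssim\sum_{j=n-5}^n[x_j]^2$. Use (24), then (26) with a small $\epsilon$, and then Young's inequality. For some $K'$ and all large $n$, this gives
$$[x_{n+1}]^2\le\frac1{12}\sum_{j=n-5}^n[x_j]^2+K'e_n^2.$$
Sum over $N+3\le n\le N'$. The terms $[x_{N-2}]^2,\dots,[x_{N+3}]^2$ are $\lesssim I_N$ by (24), and the sum of the $e_n^2$ is $\lesssim I_N$ by (19). Hence
$$\sum_{j=N-2}^{N'+1}[x_j]^2\le\frac12\sum_{j=N-2}^{N'}[x_j]^2+O(I_N).$$
It follows that $\sum_{j\ge N-2}[x_j]^2\lesssim I_N$ for all large $N$. Lemma 2.5 completes the proof. □

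With a constant step, the rate is global and explicit, and continuity is not needed.

**Lemma 6.2.** *There are $c_*\in(0,1)$ and $K_*>1$, depending only on $\theta,\beta,\mu$, with the following property. Let $F$ have no zeros, and let $p$ solve (1). Suppose that $L_F(p)\le L$ and that (12) holds on $C$, where $0<\alpha\le L$. Then Rule (B) with $\lambda\le c_*\alpha/L^2$ gives*
$$\|x_n-p\|^2\le A\,e^{-(n-1)/(3A)}\sum_{j=-1}^1\Big(\|x_j-p\|^2+\frac{\|x_j-p\|}L\Big),\qquad A=\frac{K_*}{\lambda\alpha}.$$

*Proof.* After a dilation, $L=1$. The product $\lambda\alpha$ is unchanged, and $\|Gx-g\|\le[x]$ for all $x$. In this proof, $\lesssim$ hides constants that depend only on $\theta,\beta,\mu$.

From $0\le\tau(y_n)\le h_n+[y_n]\|y_n\|$ and (12), we get
$$[y_n]^2\le3\|y_n\|^2+2h_n\le5h_n/\alpha.\tag{27}$$
Since $\langle g,Gx\rangle=1-\frac12\|Gx-g\|^2$ and $\lambda\le1$, we also have
$$[x_{n+1}-y_n]^2\le3\lambda\big([y_n]^2+[w_n]^2\big).$$

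Let $X$, $Y$ and $W$ be the sums of $[x_{n+1}]^2$, $[y_n]^2$ and $[w_n]^2$ over $N\le n\le N'$. Then $X\le2Y+6\lambda(Y+W)$ and $W\lesssim X+I_N$. For small $c_*$, it follows that $X+W\lesssim Y+I_N$.

The left side of (11) is nonnegative. Using (27), we obtain
$$\lambda\alpha Y\lesssim I_N+\lambda^2(Y+W)\lesssim I_N+\lambda^2Y.$$
Since $\lambda\le c_*\alpha$, the last term can be absorbed when $c_*$ is small. Thus $X\lesssim I_N/(\lambda\alpha)$ for all $N'\ge N\ge1$. Apply Lemma 2.5 with $N_0=-1$, and undo the dilation. □

**Theorem 6.3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be Borel and quasimonotone, with no zeros. Let $f\in BV(\mathbb R^d)$ be a probability density, and let $r>0$. Let $K$ and $c_*$ be the constants of Theorem 5.4 and Lemma 6.2. There is $K'$, depending only on $\theta,\beta,\mu$, for which the following statements hold.*

(a) *(Random solution.) Let $p$ have density $f$, let $\delta\in(0,1)$, and put*
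$$\chi=\max\{1,\ KrV(f)/\delta\}.$$
*With probability at least $1-\delta$, the following holds for every $r$-strongly convex $C$ on which $p$ solves (1), all starting points in $C$, and all $\epsilon\in(0,\frac12)$. Rule (B) with $\lambda=c_*r/(32\chi^3)$ gives*
$$\|x_n-p\|\le\epsilon r\qquad\text{for all }n\ge K'\chi^4\log(\chi/\epsilon).$$

(b) *(Random feasible set.) Suppose also that $F$ is continuous. Let $C=a+C_0$, where $C_0$ is $r$-strongly convex and $a$ has density $f$. Then (1) has a unique solution $p$. With probability at least $1-4KrV(f)$, both of the following hold:*

- *Rule (A) converges R-linearly to $p$ from all starting points.*
- *Rule (B) with $\lambda=c_*r/32$, started in $C$, gives $\|x_n-p\|\le\epsilon r$ for all $\epsilon\in(0,\frac12)$ and $n\ge K'\log(1/\epsilon)$.*

*Proof.* (a) By Theorem 5.4, $L_F(p)\le L:=\chi/r$ with probability at least $1-\delta$. Lemma 4.3 then gives (12) with $\alpha=1/(32\chi r)$. Apply Lemma 6.2, noting that $\lambda\alpha=c_*/(1024\chi^4)$ and that $C\subset B(p,2r)$.

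(b) A solution exists by Brouwer's theorem. Two distinct solutions would violate quasimonotonicity, by (5). The unique solution $p(a)$ depends continuously on $a$, by compactness.

Define $\widetilde Fa=G(p(a))$, and let $\pi$ be the minimizer map of $C_0$. Then
$$p(a)=a+\pi(\widetilde Fa),$$
and every $y\in\mathbb R^d$ equals $p(a')$ for $a'=y-\pi(Gy)$. By (6),
$$\langle\widetilde Fa,a'-a\rangle\le\langle\widetilde Fa,p(a')-p(a)\rangle.$$
So $\widetilde F$ is itself a quasimonotone field of unit vectors.

Put $\Lambda=1/(4r)$. By Theorem 5.4 and Lemma 5.6(a), the point $a$ is $\Lambda$-thick for $\widetilde F$ with probability at least $1-4KrV(f)$.

We first show that
$$L_{\widetilde F}(a)\le\Lambda\quad\Longrightarrow\quad L_F(p(a))\le2\Lambda.\tag{28}$$
Write $p=p(a)$, $g=Gp$ and $\Delta=\|Gy-g\|$. Inequality (3) for $\widetilde F$ at $a$ and $a'$, together with (6), gives
$$\begin{aligned}\Delta^2&\le\Lambda^2(\|y-p\|+r\Delta)^2+\Lambda\big(|\langle g,y-p\rangle|+r\Delta^2\big)\\&\le2\Lambda^2\|y-p\|^2+\Lambda|\langle g,y-p\rangle|+\tfrac38\Delta^2.\end{aligned}$$
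This proves (28). The assertion about Rule (B) follows as in (a), with $\chi=1$.

For Rule (A), we show that $p$ is $2\Lambda$-thick for $F$ whenever $a$ is $\Lambda$-thick for $\widetilde F$. The gauge of $\widetilde F$ at $a$ is also $[\cdot]_p$, since $\widetilde Fa=g$. For unit vectors $g',g''$, (6) gives
$$[\pi(g')-\pi(g'')]_p^2\le(r^2+r)\|g'-g''\|^2+r\|g-g'\|\,\|g'-g''\|.\tag{29}$$

Let $[x_k-p]_p=O(\rho_k)$, and put $a_k=x_k-\pi(Gx_k)$, so that $p(a_k)=x_k$. By (28), $\|Gx_k-g\|=O(\rho_k)$. Hence $[a_k-a]_p=O(\rho_k)$ by (29).

Choose $b_k$ with $L_{\widetilde F}(b_k)\le\Lambda$ and $[b_k-a_k]_p=o(\rho_k)$. Since $a$ is regular for $\widetilde F$, we have $\|\widetilde Fb_k-\widetilde Fa_k\|=o(\rho_k)$. Then (29) gives $[p(b_k)-x_k]_p=o(\rho_k)$, and (28) gives $L_F(p(b_k))\le2\Lambda$.

Thus $p$ is $2\Lambda$-thick. It is regular by Lemma 5.6(a), and Theorem 6.1 applies. □

**Remark 6.4.**

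(a) A Gaussian density with covariance $\sigma^2I$ has $V(f)\le\sqrt d/\sigma$. The bound in Theorem 6.3(a) is then polynomial in $d$, $r/\sigma$ and $1/\delta$, and logarithmic in $1/\epsilon$. Part (b) is informative when $\sigma$ is a large multiple of $r\sqrt d$. In both parts, the step size uses no information about $F$.

(b) Let $F$ have no zeros and let $C_0$ be strongly convex. Then each point of $\mathbb R^d$ solves (1) on exactly one translate of $C_0$. For continuous quasimonotone $F$, Theorem 6.1 therefore covers almost every member of this family of problems, when the family is parametrized by the solution. Theorem 6.3(b) parametrizes the same family by the translation.

## 7. Examples.

The first example shows that the Gaussian form of Theorem 5.4 is optimal up to its constant.

**Example 7.1.** Let $Fx=(\operatorname{sign}x_1,\dots,\operatorname{sign}x_d)$, which is monotone. Let $p$ be a centred Gaussian point with covariance $\sigma^2I$, and put $s=\min_i|p_i|$. Let $y$ be obtained from $p$ by changing the sign of a coordinate of modulus $s$.

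The left side of (3) is $4/d$. For $L=t$, the right side is $4t^2s^2+2ts/\sqrt d$. So $L_F(p)>t$ whenever $s\le1/(2t\sqrt d)$. By independence of the coordinates,
$$\mathbb P(L_F(p)>t)\ge c\min\Big\{1,\frac{\sqrt d}{\sigma t}\Big\}$$
with an absolute $c>0$.

The violation of (3) is strict. By Fatou's lemma, the same bound with $c/2$ therefore holds for the smooth monotone operator $x\mapsto(\tanh kx_i)_{i\le d}$ once $k$ is large.

The second example shows that the last term of (3) cannot be dropped. It also shows that normalization does not reduce Section 6 to the Lipschitz or the monotone theory.

**Example 7.2.** *There is a uniformly continuous quasimonotone operator on $\mathbb R^2$, without zeros, whose direction field is not Hölder continuous with any exponent above $1/2$ at any point.*

Use coordinates $(u,v)$. Let $\mathcal P$ be the class of smooth functions $\phi$ such that $\phi-u$ has compact support and $\inf(\phi_u+\phi\phi_v)>0$.

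For $\phi\in\mathcal P$, the solutions of $v'=\phi(u,v)$ are convex functions on $\mathbb R$. Their graphs are disjoint and fill the plane, so their epigraphs are nested. The vector $(\phi,-1)$ at a point is an outer normal to the epigraph through that point. Of any two points, one lies in the epigraph through the other. Hence $(\phi,-1)$ is quasimonotone.

Let $s(u,v)$ be the value at $u=0$ of the solution through $(u,v)$. Then $s$ is smooth, $s_v>0$ and $s_u+\phi s_v=0$. Given $k$, take a smooth, compactly supported $\zeta$ with values in $[0,1]$ and equal to $1$ on $B(0,k+1)$. Put
$$\psi=A\zeta\sin(s/h),\qquad A=\frac{\sqrt h}{\log(1/h)}.$$
Replacing $\phi$ by $\phi+\psi$ changes $\phi_u+\phi\phi_v$ by
$$(\psi_u+\phi\psi_v)+\psi\phi_v+\psi\psi_v=O(A+A^2/h).$$
So $\phi+\psi\in\mathcal P$ for small $h$.

For every $x\in B(0,k)$, there is $x'$ on the same vertical line with $\|x'-x\|=O(h)$ and $|\psi(x')-\psi(x)|\ge A$. For small $h$, uniformly in $x$,
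$$|(\phi+\psi)(x')-(\phi+\psi)(x)|\ge A/2,\qquad\|x'-x\|^{1/2+1/k}\le A/4.$$

Start from $\phi=u$ and make this perturbation for $k=1,2,\dots$, with amplitudes satisfying $\sum_{j>k}A_j\le A_k/8$. The uniform limit $\phi$ is uniformly continuous, and $F=(\phi,-1)$ is quasimonotone. For every $x$, there are points $x'_k\to x$, distinct from $x$, such that
$$|\phi(x'_k)-\phi(x)|\ge\|x'_k-x\|^{1/2+1/k}\qquad\text{for all large }k.$$
Since $\phi=-G_1/G_2$ is a smooth function of the direction, the assertion follows. Theorems 6.1 and 6.3 nevertheless apply to this operator.

## 8. Final remark.

Quasimonotonicity alone gives the direction field of an almost everywhere nonzero Borel operator a quantitative regularity, with a constant independent of the dimension. For operators without zeros on strongly convex sets in $\mathbb R^d$, this regularity replaces Lipschitz continuity and strong pseudomonotonicity in the linear convergence theory of the normalized two-step inertial Tseng method, for almost every position of the solution.

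The results have limits. We make no claim about solutions in the exceptional set, about the unnormalized iteration, or about infinite-dimensional spaces. The rate for Rule (A) counts iterations and not line-search trials, whereas Rule (B) uses one projection and two evaluations of $F$ per iteration. Theorem 6.3(b) does not cover small random translations, and we do not claim that the power $\chi^4$ in Theorem 6.3(a) is optimal.
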